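\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of eventual convexity for separable chance constraints with generalized hyperbolic random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chance constraint is eventually convex if its feasible set is convex at all sufficiently high probability levels. Zhang and Lisser obtained this property for separable constraints with generalized hyperbolic (GH) random variables by showing that GH densities are $\alpha$-decreasing. We give a self-contained proof, for all admissible parameters, that uses neither Bessel functions nor asymptotic expansions. The density is written as an elementary function times an integral with a decreasing integrand, so that only the elementary function has to be differentiated. The proof also yields thresholds in closed form.
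\end{abstract}

\section{Introduction}

This paper concerns the chance constrained optimization problem
\begin{equation}\label{eq:CCO}
\min c^\top x\ \text{ s.t. }\ \mathbb P(\xi\le g(x))\ge p,\ x\in X,
\end{equation}
in which the set $X\subseteq\mathbb R^N$ is convex, the mapping $g:X\to\mathbb R^m$ is deterministic, and the random vector $\xi$ has independent components.

Convexity of such problems is classical under log-concavity assumptions; see Pr\'ekopa \cite{Prekopa}. Henrion and Strugarek \cite{HS} showed that for $p$ near $1$ it is enough that each $g_i$ be $(-r_i)$-concave and that the density of $\xi_i$ be $(r_i+1)$-decreasing. Zhang and Lisser \cite[Theorem 6]{ZL} verified the condition on the density for the generalized hyperbolic (GH) family, and deduced eventual convexity \cite[Theorem 7]{ZL}; see also their earlier preprint \cite{ZL25}. Their proof differentiates the expression of the density in terms of the modified Bessel function $K_\nu$, and controls the quotient $K_{\lambda-1/2}/K_{\lambda+1/2}$ through two lemmas. In the heavy tail of the skewed Student distribution the leading terms cancel, and the second term of the expansion of $K_\nu$ at infinity decides the outcome.

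We prove both theorems without differentiating the density. Completing a square in the mixture integral splits off an elementary factor and leaves a moment of an inverse Gaussian variable. Up to a power of its parameter, this moment is decreasing, as one sees by looking at an integrand. Since a positive decreasing factor preserves monotonicity, no estimate of it is required.

The ingredients are known. The inverse Gaussian distribution and its moments were studied by Tweedie \cite{Tweedie}, and computing negative moments from a Laplace transform is a standard device \cite{CDFP}. Translated into Bessel functions, the two monotonicity statements of Lemma \ref{lem:H} say that $e^xK_\nu(x)$ decreases, and that $\sqrt x\,e^xK_\nu(x)$ decreases when $|\nu|>1/2$. These facts follow, for instance, from the finer results of Yang and Tian \cite[Proposition 2]{YT}; see also Yang and Zheng \cite{YZ}. Our contribution is to reduce the theorem to these two statements, in a form where each has a one-line proof. None of the results just cited is assumed.

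Section \ref{sec:prelim} introduces the distributions. Section \ref{sec:alpha} contains the proof of the $\alpha$-decreasing property, and Section \ref{sec:convex} derives eventual convexity from it. Section \ref{sec:num} compares the closed-form thresholds with those computed numerically in \cite{ZL}.

\section{Fundamentals of GH and inverse Gaussian distributions}\label{sec:prelim}

We follow the parametrization of \cite{ZL}. Throughout, $\lambda,\varphi\in\mathbb R$ and $\chi,\psi\ge0$, with $\chi>0$ if $\lambda\le0$ and $\psi>0$ if $\lambda\ge0$. In particular,
\begin{equation}\label{eq:adm}
\psi=0\quad\Longrightarrow\quad\lambda<0\ \text{ and }\ \chi>0 .
\end{equation}

\begin{definition}\label{def:GH}
Let $W$ have the density $C\,w^{\lambda-1}\exp\bigl(-\frac{\chi}{2w}-\frac{\psi w}{2}\bigr)$ on $(0,+\infty)$, where $C>0$ is the normalizing constant, and let $Z$ be standard normal and independent of $W$. The law of $\xi=\varphi W+\sqrt W\,Z$ is the \textbf{generalized hyperbolic} distribution $GH_1(\lambda,\chi,\psi,0,1,\varphi)$.
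\end{definition}

Conditioning on $W$ gives the density
\begin{equation}\label{eq:mix}
f_\xi(t)=\frac{C}{\sqrt{2\pi}}\int_0^\infty w^{\lambda-3/2}
\exp\Bigl(-\frac{(t-\varphi w)^2+\chi+\psi w^2}{2w}\Bigr)\,dw .
\end{equation}

\begin{definition}
For $a>0$ and $b\ge0$, the \textbf{inverse Gaussian} density (the L\'evy density if $b=0$) is
\[
q_{a,b}(u):=\sqrt{\frac{a}{2\pi u^3}}\,\exp\Bigl(-\frac{a(1-bu)^2}{2u}\Bigr),\qquad u>0 .
\]
\end{definition}

Its Laplace transform and its distribution function are classical \cite{Tweedie,Shuster}. We need the former, and include the verification.

\begin{proposition}\label{prop:Laplace}
For every $s>0$,
\[
\int_0^\infty e^{-su}q_{a,b}(u)\,du=\exp\Bigl(-\frac{2s}{b+\sqrt{b^2+2s/a}}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. Then $q_{a,b}$ is the derivative of
$\Phi\bigl(\sqrt{a/u}\,(bu-1)\bigr)+e^{2ab}\,\Phi\bigl(-\sqrt{a/u}\,(bu+1)\bigr)$,
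which has the limits $0$ at $0$ and $1$ at $+\infty$. So $q_{a,b}$ has integral $1$ for every $b\ge0$. With $\beta:=\sqrt{b^2+2s/a}$ we have $e^{-su}q_{a,b}(u)=e^{-a(\beta-b)}q_{a,\beta}(u)$ and $a(\beta-b)=2s/(b+\beta)$. Integrating in $u$ gives the formula.
\end{proof}

\section{$\alpha$-decreasing property of GH densities}\label{sec:alpha}

The following notion is due to Henrion and Strugarek \cite{HS}.

\begin{definition}
Let $\alpha\in\mathbb R$. A density $f$ is \textbf{$\alpha$-decreasing} if it is continuous on $(0,+\infty)$ and $t^\alpha f(t)$ is strictly decreasing on $(t^*,+\infty)$ for some $t^*>0$. Any such $t^*$ is called a \textbf{threshold}.
\end{definition}

Let $\xi\sim GH_1(\lambda,\chi,\psi,0,1,\varphi)$. For $t>0$ and $a>0$, put
\[
\eta=\eta(t):=\sqrt{\chi+t^2},\qquad
\Lambda:=\sqrt{\psi+\varphi^2},\qquad
H(a):=\int_0^\infty u^\lambda q_{a,\Lambda}(u)\,du .
\]
The exponent in \eqref{eq:mix} equals $\varphi t-\Lambda\eta-(\eta-\Lambda w)^2/(2w)$. Hence the substitution $w=\eta u$ gives
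\begin{equation}\label{eq:rep}
f_\xi(t)=C\,\eta^{\lambda-1}\,e^{\varphi t-\Lambda\eta}\,H(\eta),\qquad t>0 .
\end{equation}

\begin{lemma}\label{lem:H}
The function $H$ is finite, positive and continuous on $(0,+\infty)$. Moreover:
\begin{itemize}
\item[(i)] $a^{-1/2}H(a)$ is decreasing;
\item[(ii)] if $\lambda<0$, then $H(a)$ is decreasing;
\item[(iii)] if $\Lambda=0$, then $a^{-\lambda}H(a)$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
By definition,
\[
a^{-1/2}H(a)=\frac1{\sqrt{2\pi}}\int_0^\infty u^{\lambda-3/2}\exp\Bigl(-\frac{a(1-\Lambda u)^2}{2u}\Bigr)\,du .
\]
This integral converges, because $\Lambda>0$ or $\lambda<0$ by \eqref{eq:adm}. Its integrand is positive and decreases with $a$. This gives (i), and continuity follows by dominated convergence. If $\Lambda=0$, the substitution $u=av$ gives (iii).

If $\lambda<0$, insert $u^\lambda=\Gamma(-\lambda)^{-1}\int_0^\infty s^{-\lambda-1}e^{-su}\,ds$ into the definition of $H$. Tonelli's theorem and Proposition \ref{prop:Laplace} yield
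\begin{equation}\label{eq:neg}
H(a)=\frac1{\Gamma(-\lambda)}\int_0^\infty s^{-\lambda-1}\exp\Bigl(-\frac{2s}{\Lambda+\sqrt{\Lambda^2+2s/a}}\Bigr)\,ds .
\end{equation}
This integrand also decreases with $a$, which gives (ii).
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{Zhang and Lisser \cite[Theorem 6]{ZL}}]\label{thm:alpha}
Let $\xi\sim GH_1(\lambda,\chi,\psi,0,1,\varphi)$.
\begin{itemize}
\item[(i)] If $\psi>0$, or if $\psi=0$ and $\varphi<0$, then $f_\xi$ is $\alpha$-decreasing for every $\alpha\in\mathbb R$.
\item[(ii)] If $\psi=0$ and $\varphi>0$, then $f_\xi$ is $\alpha$-decreasing for every $\alpha<1-\lambda$.
\item[(iii)] If $\psi=\varphi=0$, then $\lambda<0$, and $f_\xi$ is $\alpha$-decreasing exactly when $\alpha<1-2\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:rep}, $f_\xi$ is continuous on $(0,+\infty)$. The three cases are $\Lambda>\varphi$, $\Lambda=\varphi>0$ and $\Lambda=\varphi=0$, and in the last two \eqref{eq:adm} gives $\lambda<0$ and $\chi>0$. Set, respectively,
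\[
\kappa:=\tfrac12-\lambda,\qquad \kappa:=1-\lambda,\qquad \kappa:=1-2\lambda ,
\]
and write \eqref{eq:rep} as
\[
t^\alpha f_\xi(t)=E(t)\cdot C\,\eta^{\kappa+\lambda-1}H(\eta),\qquad
E(t):=t^\alpha\eta^{-\kappa}e^{\varphi t-\Lambda\eta}.
\]
Since $\eta$ increases with $t$, the corresponding part of Lemma \ref{lem:H} shows that the factor multiplying $E(t)$ is positive and non-increasing. Thus $t^\alpha f_\xi(t)$ is strictly decreasing on every interval where $E'<0$. Using $\eta'=t/\eta$ and $\eta-t=\chi/(\eta+t)$, we find
\begin{equation}\label{eq:D}
D(t):=\frac{tE'(t)}{E(t)}
=\alpha-\kappa\,\frac{t^2}{\eta^2}-(\Lambda-\varphi)\,t+\frac{\Lambda\chi\,t}{\eta(\eta+t)} .
\end{equation}
As $t\to+\infty$, $D(t)$ tends to $-\infty$ in case (i), and to $\alpha-\kappa$ in cases (ii) and (iii). This proves that all the stated conditions are sufficient.

Finally, in case (iii) the function $t^\alpha f_\xi(t)$ is a positive constant times $E(t)$. If $\alpha\ge\kappa$, then $D(t)=\alpha-\kappa t^2/\eta^2>0$ for all $t>0$, because $\kappa>0$ and $t<\eta$. So $f_\xi$ is not $\alpha$-decreasing.
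\end{proof}

Since \eqref{eq:D} is explicit, it also provides thresholds.

\begin{corollary}\label{cor:thr}
In case (i) of Theorem \ref{thm:alpha}, every positive number
\begin{equation}\label{eq:thr}
t^*\ge\frac{\alpha+\max\{\lambda-\frac12,0\}+\frac12\Lambda\sqrt\chi}{\Lambda-\varphi}
\end{equation}
is a threshold. In cases (ii) and (iii), with $\kappa=1-\lambda$ and $\kappa=1-2\lambda$ respectively and $\alpha<\kappa$, a threshold is
\[
t^*=A+B,\qquad A:=\frac{\varphi\chi}{2(\kappa-\alpha)},\qquad B:=\sqrt{\frac{\kappa\chi}{\kappa-\alpha}} .
\]
\end{corollary}

\begin{proof}
The last term of \eqref{eq:D} is at most $\Lambda\chi/(2\eta)\le\frac12\Lambda\sqrt\chi$, and $-\kappa t^2/\eta^2\le\max\{-\kappa,0\}$. This gives \eqref{eq:thr}. In the other two cases, $t^2/\eta^2=1-\chi/\eta^2$ and $\eta\ge t$ give
$D(t)\le(\kappa-\alpha)(A/t+B^2/t^2-1)$. For $t>A+B$ we have $A/t+B^2/t^2\le(A+B)/t<1$, so $D(t)<0$.
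\end{proof}

\begin{remark}
The bound $1-\lambda$ in case (ii) cannot be raised. The exponential in \eqref{eq:neg} is at least $e^{-s/\Lambda}$, so $H\ge\Lambda^{-\lambda}$. Since $\eta-t\le\sqrt\chi$, formula \eqref{eq:rep} then gives $t^\alpha f_\xi(t)\to+\infty$ for $\alpha>1-\lambda$. This agrees with the known polynomial tail of the skewed Student density \cite{AH}.
\end{remark}

\section{Eventual convexity for separable GH chance constraints}\label{sec:convex}

Let $F_i$ and $f_i$ be the distribution function and the density of $\xi_i$. By independence, the feasible set of \eqref{eq:CCO} is
\[
M(p)=\Bigl\{x\in X:\ \prod_{i=1}^mF_i(g_i(x))\ge p\Bigr\}.
\]
The passage from Theorem \ref{thm:alpha} to the convexity of $M(p)$ is the argument of Henrion and Strugarek \cite[Theorem 3.1]{HS}, which we reproduce for completeness.

\begin{definition}
Let $r>0$. A function $h:X\to[0,+\infty)$ is \textbf{$(-r)$-concave} if
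\[
h(\theta x+(1-\theta)y)\ge\bigl(\theta h(x)^{-r}+(1-\theta)h(y)^{-r}\bigr)^{-1/r}
\]
for all $\theta\in[0,1]$ and all $x,y\in X$ with $h(x)h(y)>0$.
\end{definition}

\begin{theorem}[{Zhang and Lisser \cite[Theorem 7]{ZL}}]\label{thm:convex}
Let $\xi_i\sim GH_1(\lambda_i,\chi_i,\psi_i,0,1,\varphi_i)$, $i=1,\dots,m$, be independent, and let $g_i$ be $(-r_i)$-concave on the convex set $X$, where $r_i>0$. Suppose that every index $i$ falls under one of these cases:
\begin{itemize}
\item $\psi_i>0$, or $\psi_i=0$ and $\varphi_i<0$;
\item $\psi_i=0$, $\varphi_i>0$ and $r_i<-\lambda_i$;
\item $\psi_i=\varphi_i=0$ and $r_i<-2\lambda_i$.
\end{itemize}
Then each $f_i$ is $(r_i+1)$-decreasing. For any corresponding thresholds $t_i^*$, the set $M(p)$ is convex whenever $p>\max_iF_i(t_i^*)$.
\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{thm:alpha} with $\alpha=r_i+1$. On the interval $I_i:=(0,(t_i^*)^{-r_i})$, define $G_i(z):=F_i(z^{-1/r_i})$. Then $G_i'(z)=-t^{r_i+1}f_i(t)/r_i$, where $t=z^{-1/r_i}>t_i^*$. As $z$ increases, $t$ decreases and $t^{r_i+1}f_i(t)$ increases. Hence $G_i$ is concave on $I_i$.

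Let $x,y\in M(p)$ and $\theta\in[0,1]$. Since $F_i(g_i(x))\ge p>F_i(t_i^*)$, we have $g_i(x)>t_i^*$, that is, $g_i(x)^{-r_i}\in I_i$. The same holds for $y$. The $(-r_i)$-concavity of $g_i$, the concavity of $G_i$ and the arithmetic--geometric mean inequality give in turn
\begin{align*}
F_i\bigl(g_i(\theta x+(1-\theta)y)\bigr)
&\ge G_i\bigl(\theta g_i(x)^{-r_i}+(1-\theta)g_i(y)^{-r_i}\bigr)\\
&\ge\theta F_i(g_i(x))+(1-\theta)F_i(g_i(y))\\
&\ge F_i(g_i(x))^\theta\,F_i(g_i(y))^{1-\theta}.
\end{align*}
The product of the last expressions over $i$ is at least $p$, so $\theta x+(1-\theta)y\in M(p)$.
\end{proof}

\begin{remark}
Taking logarithms in the last display shows that $\sum_i\log F_i(g_i(x))$ is concave on $M(p)$, which is the basis of the convex reformulation in \cite[Theorem 8]{ZL}. Variables $\mu_i+\sigma_i\xi_i$ with $\sigma_i>0$ are covered, as in \cite[Corollary 2]{ZL}, by applying Theorem \ref{thm:convex} to the functions $(g_i-\mu_i)/\sigma_i$ when these are $(-r_i)$-concave.
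\end{remark}

\section{Numerical illustration}\label{sec:num}

For $(\lambda,\chi,\psi,\varphi)=(0.8,1.5,1.2,-0.6)$, Zhang and Lisser \cite[Table 1]{ZL} locate the smallest threshold by finite differences and root finding. For these parameters the right-hand side of \eqref{eq:thr} is approximately $(\alpha+1.0649)/1.8490$. Table \ref{tab:thr} compares the two. The closed-form values are larger, but they require no evaluation of the density, and monotonicity is proved on the whole half-line beyond them.

\begin{table}[htbp]
\centering
\caption{Thresholds for $GH_1(0.8,1.5,1.2,0,1,-0.6)$.}\label{tab:thr}
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $0.5$ & $1$ & $2$ & $3$ & $5$\\
\midrule
Numerical value from \cite{ZL} & $0.4608$ & $0.7580$ & $1.2730$ & $1.7700$ & $2.7806$\\
Formula \eqref{eq:thr}, rounded up & $0.847$ & $1.117$ & $1.658$ & $2.199$ & $3.281$\\
\bottomrule
\end{tabular}
\end{table}

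\section{Conclusion}

On the positive half-line, a standardized GH density is $\eta^{-\kappa}e^{\varphi t-\Lambda\eta}$ times a positive non-increasing function. Every case of the theorem of Zhang and Lisser follows from the logarithmic derivative of the first factor. The same derivative gives explicit thresholds, and hence probability levels above which the feasible set of \eqref{eq:CCO} is convex.

\begin{thebibliography}{99}

\bibitem{AH} K. Aas and I. H. Haff. The generalized hyperbolic skew Student's $t$-distribution. \emph{Journal of Financial Econometrics}, 4(2):275--309, 2006.

\bibitem{CDFP} N. Cressie, A. S. Davis, J. L. Folks, and G. E. Policello. The moment-generating function and negative integer moments. \emph{The American Statistician}, 35(3):148--150, 1981.

\bibitem{HS} R. Henrion and C. Strugarek. Convexity of chance constraints with independent random variables. \emph{Computational Optimization and Applications}, 41(2):263--276, 2008.

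\bibitem{Prekopa} A. Pr\'ekopa. \emph{Stochastic Programming}. Kluwer, Dordrecht, 1995.

\bibitem{Shuster} J. Shuster. On the inverse Gaussian distribution function. \emph{Journal of the American Statistical Association}, 63:1514--1516, 1968.

\bibitem{Tweedie} M. C. K. Tweedie. Statistical properties of inverse Gaussian distributions. I. \emph{Annals of Mathematical Statistics}, 28(2):362--377, 1957.

\bibitem{YT} Z.-H. Yang and J.-F. Tian. The monotonicity rules for the ratio of two Laplace transforms with applications. arXiv:1803.02513, 2018.

\bibitem{YZ} Z.-H. Yang and S.-Z. Zheng. The monotonicity and convexity for the ratios of modified Bessel functions of the second kind and applications. \emph{Proceedings of the American Mathematical Society}, 145:2943--2958, 2017.

\bibitem{ZL25} H. Zhang and A. Lisser. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153, 2025.

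\bibitem{ZL} H. Zhang and A. Lisser. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403, 2026.

\end{thebibliography}

\end{document}
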